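# The Exact Bayesian Trade-off between Pure Exploration and Exploitation in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much cumulative regret a Bayesian bandit algorithm must accept in order to be a good pure explorer. For exponential-family rewards and a smooth prior, let $R_T^*\sim\frac12\mathcal A\log^2T$ and $r_T^*\sim\mathcal A/T$ be the optimal Bayes cumulative and simple regrets. We prove that the least cumulative regret compatible with simple regret $(1+x)r_T^*$ is
$$R_T^*+\mathcal A\log T\cdot\psi(x/\log T)+o(\log T),$$
where $\psi(y)=y-1-\log y$ for $y\le1$ and $\psi(y)=0$ for $y\ge 1$. Both optima are therefore attainable together to first order. We also find the frontier when the horizon is unknown. Not knowing it costs exactly $\mathcal A\log T\log\log T+o(\log T)$, and policies that pay no more have at best twice the optimal simple regret. Finally, we obtain the optimal Bayes regret after a phase of free exploration, to the same precision. A single prior-free index rule, governed by an exposure parameter, matches all these lower bounds.

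## 1 Introduction

In a *stochastic multi-armed bandit* [19], an agent draws one of $K$ arms in each round and receives a reward from that arm's unknown distribution. In the *exploration–exploitation* problem, the agent minimises the *cumulative regret*, which is the reward lost along the way. In the *pure exploration* problem [4], it minimises the *simple regret*, which is the shortfall of one arm recommended at the end. In the *two-phase* problem, it explores for free before regret starts to count.

Basu, Senellart and Bressan [3] proposed to treat all three problems with one Bayesian algorithm, BelMan. A parameter called the *exposure* moves it continuously from exploitation to pure exploration. Their evidence for its efficiency is experimental. Their proposal raises a question about the problem itself: what is the best performance along this continuum, and can one parameter trace it?

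On a fixed instance, the two ends conflict strongly. Logarithmic cumulative regret forces the simple regret to decay polynomially, although exponential decay is possible [4]. Under a prior, the two ends have been studied separately. The optimal cumulative regret is asymptotic to $\frac12\mathcal A\log^2T$ [14], and the optimal simple regret has order $1/T$ [13]. These results do not say what can be achieved jointly.

**Our contribution.** We answer the question up to $o(\log T)$ in cumulative regret. The lower bounds hold for all policies, including those that know the prior.

- *Known horizon* (Theorem 2). We find the frontier between Bayes simple and cumulative regret. The conflict disappears at first order and appears at order $\log T\log\log T$. The Bayes-optimal regret minimiser loses a factor $\log T$ in simple regret.
- *Unknown horizon* (Theorem 3). We find the frontier for horizon-free policies, a class that includes Thompson sampling and BelMan. This gives the exact price of not knowing the horizon.
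- *Two phases* (Theorem 4). We find the optimal regret after $n$ free draws. It is attained by giving almost all free draws to the arm that looks second best. Uniform free exploration is strictly worse.

Section 2 presents the algorithm, and Sections 3 and 4 state the frontiers. All proofs are in the supplementary material.

## 2 Methodology

**Bandit Problem.** The number of arms $K\ge2$ is fixed. Rewards come from a regular one-parameter natural exponential family, indexed by the mean. Its variance function is $V$, and its KL-divergence is
$$d(y,z)=\int_y^z\frac{u-y}{V(u)}\,\mathrm du .$$

**Assumption 1 (Rewards).** The means $\mu_1,\dots,\mu_K$ lie in a compact interval $I$ inside the open domain of means. For Bernoulli rewards we also allow $I=[0,1]$.

**Assumption 2 (Belief).** The prior density $B_0$ of the means is Lipschitz on $I^K$ and positive in its interior. It need not be a product.

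Each arm has its own sequence of rewards, and all rewards are independent given the means. Let $\hat\mu_{a,k}$ be the average of the first $k$ rewards of arm $a$. Let $a^*$ be the best arm, $\mu^*$ its mean, and $\Delta_a=\mu^*-\mu_a$.

A policy, possibly randomised, draws arm $a$ a total of $N_a(T)$ times in $T$ rounds and then recommends an arm $J$. Its Bayes regrets are
$$R_T=\mathbb E\sum_a\Delta_aN_a(T),\qquad r_T=\mathbb E\,\Delta_J .$$
Their separate infima over all policies are $R_T^*$ and $r_T^*$. Throughout, $L=\log T$.

**Tie Constant: Summary of the Belief.** The trade-off depends on the prior through one number, which measures the prior mass near ties for first place.

**Definition 1 (Tie constant).** With $q=\max_{a\ne b}\mu_a$ inside the $b$th integral,
$$\mathcal A=\sum_{b=1}^K\int_{I^{K-1}}V(q)\,B_0(\mu_b=q,\mu_{-b})\,\mathrm d\mu_{-b}.\tag{1}$$

This is the constant of [14] and [13]. For Bernoulli rewards and the uniform prior, $\mathcal A=(K-1)/(K+1)$.

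**Exposure: Setting the Evidence Required.** Let $g(u)$ be the larger of $2$ and the solution $\gamma$ of $4\sqrt{\pi\gamma}\,e^\gamma=u$. Then
$$g(u)=\log u-\tfrac12\log\log u-\log(4\sqrt\pi)+o(1)\qquad(u\to\infty).$$

**Definition 2 (Index).** Fix an initial sample size $m$, equal to $1$ except in Section 4. The index of arm $a$ after $n$ draws is
$$U_a(n,W)=\min_{m\le k\le n}\ \sup\{q:\ q\le\hat\mu_{a,k}\ \text{ or }\ k\,d(\hat\mu_{a,k},q)\le g(W/k)\}.\tag{2}$$
It equals $+\infty$ for $n<m$.

This is a running minimum of Lai's confidence bound [14], and $g$ has the expansion of the Chernoff–Ray stopping boundary [5, 6]. We take $W$ to be a working horizon multiplied by an *exposure* $\lambda$. As in BelMan, a larger exposure means more exploration, and heavily sampled arms are penalised. Our penalty is small, and serves only to split the draws evenly between two nearly tied arms.

> **Algorithm 1.** *Input:* working horizons $H_t\ge t$ and exposures $\lambda_t\ge1$.
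>
> 1. Set $W_t=\lambda_tH_t$ and $\omega_t=\log\log H_t/\sqrt{H_t}$.
> 2. In round $t$, draw an arm maximising $U_a(N_a(t-1),W_t)-\omega_tN_a(t-1)/H_t$.
> 3. After $T$ rounds, recommend the arm with the best empirical mean among those drawn at least $\kappa T$ times, where $\kappa=\min\{1/K,(\log\log T)^{-1/2}\}$.

Its performance is described by the function
$$\psi(y)=y-1-\log y\quad(0<y\le1),\qquad\psi(y)=0\quad(1\le y\le\infty).\tag{3}$$

**Theorem 1 (Effect of the exposure).**

(i) *Let $H_t=T$ and $\lambda_t=\lambda$. Uniformly in $1\le\lambda\le L^2$,*
$$R_T\le R_T^*+\mathcal AL\,\psi(1/\lambda)+o(L),\qquad r_T\le(1+o(1))\Big(1+\frac L\lambda\Big)\frac{\mathcal A}T .$$

(ii) *Fix $x\in(0,1]$, and let $H_t=\max\{t,16\}$ and $\lambda_t=(\log H_t)/x$. Then*
$$R_T\le R_T^*+\mathcal AL\,(\log L+\psi(x))+o(L),\qquad r_T\le(1+x+o(1))\frac{\mathcal A}T .$$

Intuitively, the gaps between $T^{-1/2}$ and $1$ span $L$ units of log-divergence, and each unit has weight $\mathcal A$. Exposure $\lambda$ demands $\log\lambda$ more nats of evidence before an arm is dropped, and it divides the mistakes by $\lambda$. The net cost per unit is $\log\lambda+1/\lambda-1=\psi(1/\lambda)$. The recommendation inherits the remaining mistakes, and loses a further $\mathcal A/T$ on gaps of order $T^{-1/2}$.

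## 3 Performance Analysis

**Known horizon.** No policy improves on the curve traced by the exposure.

**Theorem 2 (Bayesian frontier).** *We have $r_T^*\sim\mathcal A/T$. For every $x_0>0$, uniformly in $x\ge x_0$,*
$$\inf\{R_T:\ r_T\le(1+x)\,r_T^*\}=R_T^*+\mathcal AL\,\psi(x/L)+o(L).$$

Three consequences describe the frontier.

1. With $\lambda=L^2$, Algorithm 1 has both $R_T\sim R_T^*$ and $r_T\sim r_T^*$.
2. For fixed $x$, coming within a factor $1+x$ of the optimal simple regret costs $\mathcal AL(\log L-\log x-1)+o(L)$ in cumulative regret.
3. Any policy with $R_T\le R_T^*+o(L)$ has $r_T\ge(1-o(1))L\,r_T^*$. This includes the dynamic-programming solution, whatever arm it recommends.

**Unknown horizon.** A policy is *horizon-free* if its sampling rule does not depend on $T$.

**Theorem 3 (Horizon-free frontier).** *For a horizon-free policy, put*
$$E=\limsup_{T\to\infty}\frac{R_T-R_T^*-\mathcal AL\log L}{\mathcal AL}.$$
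*Let $x\in(0,\infty]$. If $\limsup r_T/r_T^*\le1+x$, then $E\ge\psi(x)$. Algorithm 1, tuned as in Theorem 1(ii) with $\min\{x,1\}$, attains equality. Moreover, $E=0$ implies $\liminf r_T/r_T^*\ge2$.*

The case $x=\infty$ imposes no constraint. It shows that the price of not knowing the horizon is $\mathcal A\log T\log\log T+o(\log T)$. To leading order, this equals the price of near-optimal pure exploration in Theorem 2, and a policy that wants both pays it only once.

## 4 Application to Two-Phase Bandits

The agent now makes $n$ free draws, followed by $T$ draws that count. Let $R^*_{n,T}$ be the least Bayes regret of the second phase.

Our policy takes $m=\lfloor n/\sqrt L\rfloor$ free draws of every arm. It gives all remaining free draws to the arm with the second largest empirical mean. It then runs Algorithm 1 from the start, with this $m$, with $H_t=n+T$ and with $\lambda_t=1$. It uses the stored rewards of an arm before making any new draw of that arm.

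**Theorem 4 (Value of free exploration).** *Fix $\alpha\in(0,1/2)$, and put $\Gamma=\log(T/n)$. Uniformly in $T^\alpha\le n\le T^{1-\alpha}$,*
$$R^*_{n,T}=\mathcal A\Big[\tfrac12\Gamma^2-\tfrac12\Gamma\log\Gamma+\big(1-\log(4\sqrt\pi)\big)\Gamma\Big]+o(L),$$
*and the policy above attains this value. Every policy that divides the free draws equally among the arms has regret at least $R^*_{n,T}+\mathcal A\,\Gamma\log K-o(L)$.*

The best arm can be sampled later at no cost, and clearly bad arms need few samples. Free draws are therefore most valuable on the runner-up. In contrast, the free phase of BelMan is reported in [3] to be nearly uniform.

## 5 Related Work

Bubeck, Munos and Stoltz [4] discovered the conflict between the two regrets on a fixed instance. It is quantified for a fixed budget in [20], and for experiments with a stopping rule in [7, 18]. Hou, Zhong and Tan [9] study free exploration of logarithmic length. These works keep the instance fixed. Under a smooth prior, every scale of gap down to $T^{-1/2}$ contributes, which leads to different answers.

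Lai [14] found the leading term of $R_T^*$; see also [2, 11]. For Bernoulli rewards, Komiyama, Ariu, Kato and Qin [13] placed $Tr_T^*$ asymptotically between $\mathcal A/4.8$ and $\mathcal A$, and conjectured that $\mathcal A$ is correct. Kato [10] also studies exact constants for the simple regret alone. Our subject is the region between these end points.

Several of our tools have a history. Refined expansions for a single stopping decision appear in [5, 6, 15]. Mixture likelihood ratios and their chi-square correction follow Pollak and Siegmund [17]. The peeling argument is from [8]. Lemma 6 uses the fact that the likelihood ratio of two swapped arms does not depend, in the limit, on the sampling rule; this idea appears in [1].

## 6 Conclusion

The unification proposed in [3] can be carried out optimally. One index rule traces both frontiers through its exposure and, after a suitable free phase, solves the two-phase problem.

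The results are asymptotic with $K$ fixed, and the $o(\log T)$ terms may matter at practical horizons. We have not determined the frontier when $x$ tends to zero quickly with $T$. We make no claim that BelMan itself attains these bounds.

## A Supplementary Material for Section 2 (Methodology)

### A.1 Conventions

Constants $c,C>0$ depend on the model and prior, and on $x$ or $\alpha$ when these are fixed. The number $\eta\in(0,1/4)$ is fixed while $T\to\infty$, and is sent to zero afterwards. We omit the rounding of large sample sizes. Put
$$M=\exp(L^{1/4}),\qquad\epsilon=L^{-4}.$$
An event is *rare* if its probability is smaller than every power of $1/L$. For one arm, $P_y$ is the law of its rewards under mean $y$, and $f_k(y)\propto e^{-kd(\hat\mu_k,y)}$ is the likelihood of the first $k$ rewards.

**Exponential families.** We work on a compact neighbourhood of $I$ in the domain of means, or on $[0,1]$ in the Bernoulli case. There $V$ is bounded and Lipschitz, fourth moments are bounded, and $d(y,z)\ge c(y-z)^2$. On $I$ we also have $V(y)\ge c\,\mathrm{dist}(y,\partial I)$.

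Call $y\in I$ *interior* if this distance is at least $L^{-2}$. Then $V(u)=(1+O(1/L))V(y)$ for $|u-y|\le L^{-3}$.

The maximal Chernoff inequalities state that, for $z>y$, each of the events $\{\exists k\ge n:\hat\mu_k\ge z\}$ and $\{\exists k\le n:k(\hat\mu_k-y)\ge n(z-y)\}$ has $P_y$-probability at most $e^{-nd(z,y)}$. The same holds for lower deviations. For $G\ge2$, they give
$$P_y\big(\exists k\in[j,2j):\ k\,d(\hat\mu_k,y)>G\big)\le C\min\{j,G\}\,e^{-G}.\tag{4}$$
To see this, take a union bound either over $k$ or over $O(G)$ blocks with ratio $1+1/G$.

For any $y<q$ and $\delta>0$, we also have
$$d(y,q+\delta)-d(y,q)=\int_q^{q+\delta}\frac{u-y}{V(u)}\,\mathrm du\ge c\,\delta\min\{1,\sqrt{d(y,q)}\}.\tag{5}$$
In the compact case, the integrand is at least $c(q-y)$, and $d(y,q)\le C(q-y)^2$ when $q-y$ is small. In the Bernoulli case, $d(y,u)\le(u-y)^2/V(u)$ shows that the integrand is at least $2\sqrt{d(y,q)}$.

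**Pairs.** For an arm $b\ne a^*$, write $\mu=\mu_b$, $\Delta=\Delta_b$ and $d=d(\mu,\mu^*)$. Let $\langle F\rangle=\mathbb E\sum_{b\ne a^*}F_b$. The notation $\langle F;\mathcal N\rangle$ restricts the sum to pairs $(\mu,\mu^*)\in\mathcal N$. Under $\langle\cdot\rangle$, the pair has a Lipschitz density $\rho$, and $\mathcal A=\int_IV(q)\rho(q,q)\,\mathrm dq$.

There are four kinds of pair:

- *tied*, if $\Delta<M/\sqrt T$;
- *edge*, if it is not tied and $\mu^*$ is not interior;
- *near*, if it is neither of these and $\Delta\le L^{-5}$;
- *far*, otherwise.

For near and far pairs, $c\Delta^2\le d\le CL^2\Delta^2$ and $d(\mu,\mu^*-\epsilon\Delta)=(1-O(L^{-2}))d$.

At fixed $\mu^*$, the derivative of $d$ in $\Delta$ is $\int_\mu^{\mu^*}\mathrm du/V(u)$. On near pairs, it follows that
$$\frac\Delta d\,\rho\ \mathrm d\mu\,\mathrm d\mu^*=\big(V(\mu^*)\rho(\mu^*,\mu^*)+O(L^{-5})\big)\,\mathrm d(\log d)\,\mathrm d\mu^*.\tag{6}$$
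Here $\log d$ runs from $-L+O(L^{1/4})$ to $O(\log L)$. Hence $\langle\Delta/d;\text{near}\rangle=\mathcal AL+O(L^{1/4})$. Also $\langle\Delta/d;\text{far}\rangle=O(\log L)$.

For $T/L^2\le W\le TL^2$, put $\ell=\log(Wd)$ and
$$h(\ell)=\ell-\tfrac32\log\ell+\tfrac12-\log(4\sqrt\pi),\qquad\Phi(W)=\Big\langle\frac\Delta d\,h(\ell);\ \text{near or far}\Big\rangle .$$
Near pairs have $\ell\ge L^{1/4}$, and far pairs have $h(\ell)=L+O(\log L)$. Thus $\Phi(T)=O(L^2)$ and
$$\Phi(\lambda T)=\Phi(T)+\mathcal AL\log\lambda+o(L)\qquad(L^{-2}\le\lambda\le L^2).\tag{7}$$

For a near pair and $q\in[\mu^*-\epsilon\Delta,\mu^*]$, define
$$n_0=\frac\ell d,\quad n_\pm=(1\pm\eta)n_0,\quad X_k=k(\hat\mu_k-\mu),\quad Z_k=\frac{X_k^2}{kV(\mu)},\quad\Lambda_k=\log\frac{f_k(\mu)}{f_k(q)} .$$
Let $Z_{\min}$ and $Z_{\max}$ be the extremes of $Z_k$ over $n_-\le k\le n_+$.

**Lemma 1 (Typical paths).** *Under $P_\mu$, there is an event $\mathcal G$ with rare complement on which, for all $k\le n_+$,*
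$$|X_k|\le\eta n_0\Delta/8,\qquad k\,d(\hat\mu_k,\mu)\le\eta\ell/4,\qquad|\Lambda_k-kd|\le\eta\ell/3 .$$
*Both $Z_{\min}$ and $Z_{\max}$ have mean $1+O(\sqrt\eta)$. Both $Z_{\max}$ and $\max_{k\le n_+}|\Lambda_k|$ integrate to $o(1)$ over any rare event.*

*Proof.* The first bound fails with probability at most $2e^{-c\eta^2\ell}$. By (4), the second fails with probability at most $CL^2e^{-\eta\ell/4}$. The third follows from the first, because $\Lambda_k=kd(\mu,q)-\vartheta X_k$ with $\vartheta\sim\Delta/V(\mu)$, and $d\sim\Delta^2/(2V(\mu))$.

By Doob's inequality, $\max_{n_-\le k\le n_+}|X_k-X_{n_-}|$ has second moment at most $8\eta n_0V(\mu)$. This gives the two means. The two variables in the last claim have second moments at most $L^C$, so Cauchy–Schwarz applies. ∎

### A.2 Properties of the Index

Define
$$\tau(q,W)=\min\{k\ge m:\ \hat\mu_k<q,\ k\,d(\hat\mu_k,q)>g(W/k)\}.$$
Then $U(n,W)<q$ exactly when $\tau(q,W)\le n$. The index is nonincreasing in $n$ and nondecreasing in $W$.

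**Lemma 2 (Tails).** *Let $W\ge3$.*

(a) *$P_{q+\delta}(\tau(q,W)<\infty)\le C\sqrt{\log W}/(W\delta^2)$.*

(b) *For each dyadic $j$, $\int\delta\,P_{q+\delta}(j\le\tau(q,W)<2j)\,\mathrm d\delta\le C\sqrt{\log W}/W$.*

(c) *If $0<y\le|I|$, $k\ge m$ and $ky^2\ge Cg(Wy^2)$, then $P_\mu(U(k,W)\ge\mu+y)\le e^{-cky^2}$.*

*Proof.* Put $G=g(W/2j)$ and $v_j=j\min\{j,G\}$. By (4) and the definition of $g$,
$$P_q(j\le\tau<2j)\le Cv_j\sqrt{\log W}/W .$$
On this event, (5) gives $f_\tau(q+\delta)/f_\tau(q)\le e^{-c\delta\sqrt{v_j}}$. Hence
$$P_{q+\delta}(j\le\tau<2j)\le C\frac{\sqrt{\log W}}W\,v_j\,e^{-c\delta\sqrt{v_j}} .$$
Integration gives (b). Since $g\ge2$ and $g(2u)\le g(u)+\log2$, we have $v_{2j}\ge1.4\,v_j$. Summing over $j$ gives (a).

In (c), $k\ge y^{-2}$, so $g(W/k)\le g(Wy^2)$. Therefore $U(k,W)\ge\mu+y$ forces $\hat\mu_k\ge\mu+cy$, and Chernoff's bound applies. ∎

**Lemma 3 (Mistakes).** *As $T\to\infty$ and $\zeta\downarrow0$, uniformly in $T\le W\le TL^2$ and $m\le T$,*
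$$\big\langle\Delta\,\mathbf 1\{U_{a^*}(T,W)<\mu+\zeta\Delta\}\big\rangle\le\frac{\mathcal A\log(T/m)+o(L)}W .$$

*Proof.* Substitute $q=\mu+\zeta\Delta$ and $\delta=\mu^*-q$, and write $\tau=\tau(q,W)$. The left side is at most
$$(1-\zeta)^{-2}\iint\big(\rho(q,q)+C\delta\big)\,\delta\,P_{q+\delta}(\tau\le T)\,\mathrm d\delta\,\mathrm dq .$$
By Lemma 2(a,b), three parts contribute $O(L^{3/4}/W)$ in total: non-interior $q$, the range $\delta>L^{-3}$, and the event $\tau\notin[L^{10},T/M]$.

Put $m_1=\max\{m,L^{10}\}$ and $z=q-\hat\mu_\tau$. The event $\{\tau\ge m_1,\ z>L/\sqrt{m_1}\}$ has probability at most $e^{-cL^2}$. It remains to treat interior $q$ and the event
$$\mathcal E=\{m_1\le\tau\le T/M,\ z\le L/\sqrt{m_1}\}.$$

Write $V=V(q)$. On $\mathcal E\cap\{\tau=k\}$, the quantity $G=kd(\hat\mu_k,q)\sim kz^2/(2V)$ exceeds $g(W/k)\ge g(M)$, so it tends to infinity. Uniformly on this event,
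$$\int_0^{L^{-3}}\delta\,e^{-kd(\hat\mu_k,q+\delta)}\,\mathrm d\delta\le(1+o(1))\frac{V^2e^{-G}}{k^2z^2},$$
$$\int_{z/2}^{2z}e^{-kd(\hat\mu_k,q-v)}\,\frac{\mathrm dv}v\ge(1-o(1))\frac{\sqrt{2\pi V/k}}z .$$
The ratio of the first integral to the second is at most
$$(1+o(1))\frac{2V}{4k\sqrt{\pi G}\,e^G}\le(1+o(1))\frac{2V}W .$$

The interval $[z/2,2z]$ lies in the fixed interval $[1/(L\sqrt T),\,2L/\sqrt{m_1}]$. Integrating the likelihoods over $\mathcal E$, with $v$ ranging over this fixed interval, gives
$$\int_0^{L^{-3}}\delta\,P_{q+\delta}(\mathcal E)\,\mathrm d\delta\le(1+o(1))\frac{2V}W\int P_{q-v}(\mathcal E)\,\frac{\mathrm dv}v\le\frac{V\log(T/m)+o(L)}W .$$
Integrating over $q$ finishes the proof. ∎

**Lemma 4 (Sample sizes).** *Let $T\le W\le TL^2$ and $\tau=\tau(\mu^*-\epsilon\Delta,W)$. The following hold under $P_\mu$.*

(a) *For every pair, $\|(\tau-m)^+\|_2\le CL/\Delta^2$.*

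(b) *For far pairs and $m=1$, $d\,\mathbb E\tau\le L+C\log L$.*

(c) *For near pairs, $\mathbb E(\tau-\max\{m,n_+\})^+=o(1/d)$. If also $m\le n_-$, then $\{\tau\le n_-\}$ is rare and*
$$d\,\mathbb E\tau\le h(\ell)-1+O(\sqrt\eta)+o(1).$$

*Proof.* Part (a) follows from Lemma 2(c). Take $q=\mu^*-\epsilon\Delta$. Since $\Lambda_k=kd(\hat\mu_k,q)-kd(\hat\mu_k,\mu)$, we have $\tau\le k$ whenever $k\ge m$ and $\Lambda_k>g(W/k)$.

For (b), apply Wald's identity at the first passage of $\Lambda$ above $\log W$. For Bernoulli rewards, the upward steps are at most $C\log L$. In the compact case, Lorden's inequality [16] bounds the mean overshoot by $\mathbb E\Lambda_1^2/\mathbb E\Lambda_1\le C$.

For (c), let $k=\max\{m,n_+\}$, so that $g(W/k)\le\ell$. If $\tau>k$, then $\Lambda_k\le\ell$, and hence $\hat\mu_k\ge\mu+c\eta\Delta$. This event is rare. Part (a) and Cauchy–Schwarz give the first claim.

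Now let $m\le n_-$. On $\mathcal G$, every $k\le n_-$ satisfies
$$kd(\hat\mu_k,q)\le(1-5\eta/12)\ell<g(W/k),$$
while $\Lambda_{n_+}>\ell$. Thus $n_-<\tau\le n_+$ on $\mathcal G$. The rule did not stop at $\tau-1$, so on $\mathcal G$,
$$\Lambda_{\tau-1}\le g(W/n_-)-\tfrac{1-o(1)}2Z_{\min},\qquad g(W/n_-)=h(\ell)-\tfrac12+O(\eta)+o(1).$$
Fourth moments bound the expected largest of the first $n_+$ steps of $\Lambda$ by $d+C\vartheta n_+^{1/4}\le CL^{9/4}\Delta^{1/2}=o(1)$. Wald's identity at $\tau\wedge n_+$, Lemma 1 and the first claim complete the proof. ∎

### A.3 The Cost of Abandoning an Arm

Consider an arbitrary policy. Say that arm $b$ is *abandoned* if $N_b(T)\le T/M$ and $J\ne b$. Let $\delta^*$ be the gap between the two largest means. Put $\delta_0=\sqrt{M/T}$, $k_\Delta=L^2/\Delta^2$ and
$$w_T=\mathbb E\big[\delta^*\,\mathbf 1\{a^*\text{ is abandoned},\ \delta^*\ge\delta_0\}\big]\le r_T .$$

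**Lemma 5 (Samples against mistakes).** *Suppose $r_T\le L^3/T$. Uniformly over policies, sets $\mathcal N$ of near or far pairs, and $T/L^2\le W\le TL^2$,*
$$\big\langle\Delta\,(N_b(T)\wedge k_\Delta);\mathcal N\big\rangle+Ww_T\ \ge\ \Big\langle\frac\Delta d\,h(\ell);\mathcal N\Big\rangle-o(L).$$

*Proof. Reduction to one arm.* Let $\nu=N_b(T)$ if $J\ne b$, and $\nu=\infty$ otherwise. On $\mathcal N$ we have $k_\Delta\le T/M$. Replacing $N_b(T)$ by $\nu$ therefore raises the left side by at most $Tr_T/M=o(1)$.

Fix $b$ and $\mu_{-b}$, and put $q=\max_{a\ne b}\mu_a$ and $p(y)=B_0(y,\mu_{-b})$. Reveal at time zero the policy's random seed and all rewards of the other arms. Then $\nu$ is a stopping time for the rewards of $b$. This slice contributes to $w_T$ the amount
$$w=\int_{\delta\ge\delta_0}\delta\,P_{q+\delta}(\nu\le T/M)\,p(q+\delta)\,\mathrm d\delta .$$

We prove the inequality slice by slice. Only interior $q$ contribute to the right side. A slice with $p(q)<L^{-2}$ has $p(\mu)\le L^{-2}+C\Delta$, so it contributes $O(L)$. Such slices have Lebesgue measure $o(1)$ by Assumption 2, and we discard them. Every slice contributes $O(L^2)$ to the right side, so we may also assume $Ww\le L^3$.

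*Far pairs.* Some $\delta\in[L^{-20},2L^{-20}]$ has $P_{q+\delta}(\nu\le T/M)\le L^C/W$. Put $\sigma=\nu\wedge k_\Delta$. Either $\mathbb E_\mu\sigma\ge2L/d$, or Markov's inequality gives $P_\mu(\nu\le k_\Delta)\ge1-C/L$. In the second case, data processing [12, Lemma 1] gives
$$d(\mu,q+\delta)\,\mathbb E_\mu\sigma\ge P_\mu(\nu\le k_\Delta)\log\frac1{P_{q+\delta}(\nu\le k_\Delta)}-\log2\ge L-C\log L .$$
Also $d(\mu,q+\delta)\le(1+CL^{-13})d$. In both cases $d\,\mathbb E_\mu\sigma\ge h(\ell)-C\log L$. The total error on far pairs is $O(\log^2L)$, and no part of the term $Ww$ has been spent.

*Near pairs.* Define
$$D_k=\int_{\delta\ge\delta_0}\delta\,\frac{f_k(q+\delta)}{f_k(q)}\,p(q+\delta)\,\mathrm d\delta .$$
Changing measure gives
$$w=\mathbb E_q[D_\nu;\nu\le T/M]=\mathbb E_\mu[D_\nu e^{-\Lambda_\nu};\nu\le T/M].$$
On $\mathcal G$, for $k\le n_+$ and $\delta\le\eta\Delta$,
$$\log\frac{f_k(q)}{f_k(q+\delta)}=\int_q^{q+\delta}\frac{k(u-\mu)-X_k}{V(u)}\,\mathrm du\le(1+C\eta)\frac{2\ell\delta}\Delta .$$
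Since $\ell\delta_0/\Delta\to0$ and $\eta\ell\to\infty$, we get
$$D_k\ge(1-C\eta)\,p(\mu)\,\frac{\Delta^2}{4\ell^2}.$$
On $\mathcal G\cap\{\nu<n_-\}$ we also have $\Lambda_\nu\le(1-\eta/2)\ell$. The bound $Ww\le L^3$ then shows that this event has probability at most $L^Ce^{-\eta\ell/2}$, so it is rare.

We now share $w$ among the values of $\mu$. Let $\phi_k$ be the normal density with mean $\hat\mu_k$ and variance $V(q)/k$, and let $\phi_0=0$. Since $\int\phi_k\le1$,
$$w\ge\int\mathbb E_\mu\big[\phi_\nu(\mu)D_\nu e^{-\Lambda_\nu};\ \nu\le T/M\big]\,\mathrm d\mu .$$
Put $\sigma=\nu\wedge n_+\le\nu\wedge k_\Delta$. Wald's identity gives $d\,\mathbb E_\mu\sigma=\mathbb E_\mu\Lambda_\sigma$. The contribution of $\mu$ to the left side of the lemma is therefore at least
$$\frac{\Delta\,p(\mu)}d\ \mathbb E_\mu\big[\Lambda_\sigma+\Xi\,e^{-\Lambda_\sigma}\mathbf 1\{\sigma<n_+\}\big],\qquad\Xi=\frac{Wd\,\phi_\sigma(\mu)D_\sigma}{\Delta\,p(\mu)} .$$

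On $\mathcal G\cap\{n_-\le\sigma<n_+\}$, we have $\phi_\sigma(\mu)\ge(1-C\eta)\sqrt{\ell/\pi}\,\Delta^{-1}e^{-(1+o(1))Z_{\max}/2}$. The inequality $y+\Xi e^{-y}\ge1+\log\Xi$ then bounds the bracket below by
$$h(\ell)+\tfrac12-\tfrac{1+o(1)}2Z_{\max}-C\eta .$$
The same bound holds on $\mathcal G\cap\{\sigma=n_+\}$, where $\Lambda_\sigma\ge\ell$. The remaining event is rare. By Lemma 1, the expectation is at least $h(\ell)-C\sqrt\eta-o(1)$. The weights $\Delta p(\mu)/d$ integrate to $O(L)$, so letting $\eta\to0$ finishes the proof. ∎

Let $S_T=\langle\Delta(N_b(T)\wedge k_\Delta);\text{near or far}\rangle$. If $a^*$ is abandoned and $\delta^*\ge\delta_0$, the other arms receive at least $T(1-CL^2/M)$ draws beyond their caps $k_\Delta$. Each such draw costs at least $\delta^*$. Hence, when $r_T\le L^3/T$,
$$R_T\ge S_T+Tw_T-o(1).\tag{8}$$

Recommending the most drawn arm gives $r_T\le KR_T/T$. For policies with $R_T\le L^3/K$, we can thus apply (8) and Lemma 5 with $W=T$. All other policies have regret above $\Phi(T)$. Therefore
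$$R_T^*\ge\Phi(T)-o(L).\tag{9}$$

### A.4 Proof of Theorem 1: Cumulative Regret

We treat (i) and (ii) together. Put $Y_t=U_{a^*}(H_t,W_t)$, computed on the full reward sequence of $a^*$. If $b$ is drawn in round $t$, its index is at least $Y_t-\omega_t$. Consequently,
$$N_b(t)\le\tau_b(q,W_t)\qquad\text{for every }q\le Y_t-\omega_t .$$

Call round $t$ *early* for $b$ if $H_t\Delta^2<M^2$, and *late* otherwise. Call it *faulty* in either of two cases:

- it is early, $\Delta\ge4\omega_t$, and $Y_t<\mu^*-\Delta/4$;
- it is late, and $Y_t<\mu+2\epsilon\Delta$.

Consider the last non-faulty round $t$ in which $b$ is drawn.

*If this round is early*, then either $\Delta<4\omega_t$ or $Y_t-\omega_t\ge\mu+\Delta/2$. In both cases $N_b(t)\le\sigma_b$, where
$$\sigma_b=T\wedge\max\big\{16\log^2L/\Delta^2,\ \tau_b(\mu+\Delta/2,\,L^2M^2/\Delta^2)\big\}.$$
Lemma 2(c) gives $\mathbb P(\sigma_b>k)\le e^{-ck\Delta^2}$ for $k\ge CL^{1/4}/\Delta^2$.

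*If this round is late*, then $\omega_t\le\epsilon\Delta/2$. Put
$$\tau_b=\tau_b(\mu^*-\epsilon\Delta,W_T),\qquad\tau_b'=\tau_b(\mu+\epsilon\Delta,W_T).$$
If $Y_t\ge\mu^*-\epsilon\Delta/2$, then $N_b(t)\le\tau_b$. Otherwise $N_b(t)\le\tau_b'$, and the event
$$\mathcal E_b=\{\tau_{a^*}(\mu^*-\epsilon\Delta/2,\,M^2/\Delta^2)<\infty\}$$
occurs.

Tied pairs have no late rounds, and we set $\tau_b=\tau_b'=0$ for them. We have shown that
$$N_b(T)\le\max\{\sigma_b,\ \tau_b,\ \tau'_b\mathbf 1_{\mathcal E_b}\}+\#\{\text{faulty rounds}\}.\tag{10}$$
We bound the cost of each term.

*The term $\tau_b$.* Edge pairs cost $O(1)$ by Lemma 4(a). Lemma 4(b,c) and (6) then give $\langle\Delta\tau_b\rangle\le\Phi(W_T)-\mathcal AL+o(L)$.

*The term $\tau_b'$.* Given the means, $\tau_b'$ is independent of $\mathcal E_b$. Lemma 2 gives $\mathbb E\tau_b'\le CL/(\epsilon\Delta)^2$ and $\mathbb P(\mathcal E_b)\le C\sqrt L/(\epsilon M)^2$. The cost is $o(1)$.

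*The excess $(\sigma_b-\tau_b)^+$.* Near pairs with $V(\mu^*)\ell\ge L^{1/3}$ have $n_-\Delta^2\ge L^{1/3}$. For them,
$$\mathbb E(\sigma_b-\tau_b)^+\le\mathbb E(\sigma_b-n_-)^++n_-\mathbb P(\tau_b\le n_-)=o(1/d),$$
which costs $o(L)$. For all other pairs, use $\mathbb E\sigma_b\le\min\{T,CL^{1/4}/\Delta^2\}$. Tied, edge and far pairs cost $O(L^{1/2})$. The remaining near pairs cost at most
$$CL^{1/4}\int_I\min\{L,L^{1/3}/V(q)\}\,\mathrm dq=O(L^{7/12}\log L).$$

*Faulty rounds.* By Lemma 2(a), early faulty rounds cost at most $C\log M\sum_t\sqrt{\log W_t}/W_t$. This is $O(L^{3/4})$ in both (i) and (ii). By Lemma 3 at horizon $H_t$, late faulty rounds cost at most $(1+o(1))\mathcal A\sum_t(\log H_t)/W_t+O(1)$.

Adding these costs gives
$$R_T\le\Phi(W_T)-\mathcal AL+\mathcal A\sum_{t\le T}\frac{\log H_t}{W_t}+o(L).\tag{11}$$
The sum equals $L/\lambda$ in (i), and $xL+O(1)$ in (ii). Now (7) and (9) give both cumulative regret bounds. The case $\lambda=1$ also shows that $R_T^*=\Phi(T)+o(L)$. ∎

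### A.5 Proof of Theorem 1: Simple Regret

Write $W=W_T$ and $\omega=\omega_T$, so that $T\omega^2=\log^2L=\kappa^{-4}$ for large $T$. We must show that $r_T\le(1+o(1))\mathcal A(1/T+L/W)$.

Let $\mathcal D(y)$ be the event that every arm $a$ satisfies $U_a(\kappa T/2,W)\le\mu_a+y$ and $|\hat\mu_{a,k}-\mu_a|\le y$ for all $k\ge\kappa T/2$. When $y/\omega$ is bounded below, Lemma 2(c) and Chernoff's bound give
$$\mathbb P(\mathcal D(y)^c)\le Ce^{-c\kappa Ty^2}.$$
In each use below, this failure probability contributes $o(1/T)$ to $r_T=\langle\Delta\mathbf 1\{J=b\}\rangle$. Note also that $\omega_t/H_t\ge\omega/T$ for $t\le T$.

**Case 1: $J=b$ and $N_{a^*}(T)<\kappa T$.** Some arm $a$ is drawn at least $2\kappa T$ times after round $T'=(1-2K\kappa)T$. This arm could have been recommended, so $\mu_a\le\mu+2y$ on $\mathcal D(y)$. Comparing scores at its last draw gives
$$U_{a^*}(T,W_{T'})\le\mu+3y+2\omega,\qquad\text{where }W_{T'}\sim W .$$

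- For $\Delta\ge M/\sqrt T$, take $y=\epsilon\Delta/4$. Lemma 3 bounds the cost by $(1+o(1))\mathcal AL/W$.
- For $8\omega\le\Delta<M/\sqrt T$, take $y=\Delta/12$. Lemma 2(a) bounds the cost by $CL^{3/4}/W$.
- For $\Delta<8\omega$, compare scores at the last draw of the most drawn arm instead. Its penalty exceeds that of $a^*$ by at least $(1/K-o(1))\omega$. On $\mathcal D(\omega/4K)$, this forces $U_{a^*}(T,W_{T/K})<\mu^*-\omega/2K$. That event has probability at most $C\sqrt L/(W\omega^2)$, so the cost is at most $C\sqrt L/W$.

**Case 2: $J=b$ and $N_{a^*}(T)\ge\kappa T$.** Both arms have at least $\kappa T$ samples, and their empirical means are misordered. The probability of this is at most $2e^{-c\kappa T\Delta^2}$. Gaps $\Delta\ge\kappa\omega$ therefore cost at most $Ce^{-c/\kappa}/(\kappa T)=o(1/T)$.

The remaining gaps have total weight $\langle\Delta;\Delta<\kappa\omega\rangle\le C(\log L)/T$. This is $o(L/W)$ if $W\le TL^{3/4}$, so assume $W>TL^{3/4}$. We may discard events of probability $o(1/\log L)$, and sets of means of that relative measure. We discard:

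- the means for which a third arm lies within $1/L$ of $\mu^*$;
- the complement of $\mathcal D(\eta\omega)$;
- the event that the index of $a^*$ or $b$ falls more than $\eta\omega$ below its mean in a round $t\ge\kappa T/2$.

The last event has probability $O(L^{-1/4})$ by Lemma 2(a), because $W_t\ge c\kappa W$ in those rounds.

On what remains, no third arm is drawn more than $\kappa T$ times. Comparing scores at the last draws of $a^*$ and $b$ gives $|N_{a^*}(T)-N_b(T)|\le3\eta T+1$. Hence $J=b$ implies
$$\hat\mu_{b,k}\ge\hat\mu_{a^*,k'}\qquad\text{for some }k,k'\in[(1/2-C\eta)T,\ (1/2+C\eta)T].$$

Put $\Delta=s/\sqrt T$, and let $Q$ be the standard normal upper tail. For small $\eta$, this event has probability at most $2e^{-cs^2}$. By the central limit theorem and Kolmogorov's inequality, its probability tends to $Q(s/(2\sqrt{V(\mu^*)}))$ as $T\to\infty$ and then $\eta\to0$. Since
$$\int_0^\infty s\,Q\Big(\frac s{2\sqrt V}\Big)\,\mathrm ds=V,\tag{12}$$
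dominated convergence bounds the cost by $(1+o(1))\mathcal A/T$. ∎

## B Supplementary Material for Section 3 (Performance Analysis)

**Lemma 6 (Unavoidable simple regret).** *Uniformly over policies, $r_T\ge w_T+(1-o(1))\mathcal A/T$.*

*Proof.* Instances with $\delta^*\ge\delta_0$ contribute at least $w_T$. For the other instances, consider any sequence of policies. Fix two arms $a,b$, a point $q$ inside $I$, the other means below $q$, and $s>0$. Let $P_\pm$ correspond to
$$(\mu_a,\mu_b)=\Big(q\pm\frac s{2\sqrt T},\ q\mp\frac s{2\sqrt T}\Big).$$

After the recommendation, append draws of $a$ until the two arms have $T$ draws in total. The log-likelihood ratio $\Lambda$ of $P_+$ to $P_-$ is then a sum of $T$ terms. Put $v=s^2/V(q)$. Whichever of the two arms is drawn, each term has, under $P_+$, conditional mean $(1+o(1))v/(2T)$, conditional variance $(1+o(1))v/T$, and fourth moment $O(T^{-2})$.

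The martingale central limit theorem gives $\Lambda\Rightarrow N(v/2,v)$. Therefore
$$P_+(J\ne a)+P_-(J\ne b)\ge\mathbb E_+\min\{1,e^{-\Lambda}\}\longrightarrow2Q(\sqrt v/2).$$
Each error costs at least $s/\sqrt T$, and $s/\sqrt T<\delta_0$ for large $T$. Integrate over $q$, $s$ and the other means, and sum over unordered pairs $\{a,b\}$. Fatou's lemma and (12) give $(1-o(1))\mathcal A/T$. ∎

### B.1 Proof of Theorem 2

Lemma 6 and Theorem 1(i) with $\lambda=L^2$ give $r_T^*\sim\mathcal A/T$.

*Upper bound.* Take $\lambda=(1+\eta)L/\min\{x,L\}$. By Theorem 1(i), the constraint holds for large $T$, uniformly in $x\ge x_0$. Moreover, $\psi(1/\lambda)\le\psi(x/L)+\eta$. Let $\eta\to0$.

*Lower bound.* There is nothing to prove for $x\ge L$. For $x_0\le x<L$, Lemma 6 and the constraint give $Tw_T\le(1+o(1))\mathcal Ax$. Take $\lambda=L/x\ge1$. By (8), Lemma 5 and (7),
$$R_T\ge\Phi(\lambda T)-(\lambda-1)Tw_T-o(L)\ge R_T^*+\mathcal AL\log(L/x)-\mathcal A(L-x)-o(L).$$
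The right side equals $R_T^*+\mathcal AL\psi(x/L)-o(L)$. ∎

### B.2 Proof of Theorem 3

Attainment follows from Theorem 1(ii). For the lower bounds, assume $E<\infty$. We may recommend the arm with the best posterior mean, since this can only lower $r_t$. Then $r_t\le KR_t/t\le(\log t)^3/t$ for large $t$.

Let $w_t$ be defined as in Section A.3, at horizon $t$. Put $x_t=tw_t/\mathcal A$ and $\xi=\liminf x_t$. Lemma 6 gives
$$\liminf r_T/r_T^*\ge1+\xi .\tag{13}$$

Suppose the event defining $w_t$ occurs for some $t\in[T^\eta,T]$. By round $t$, the inferior arms have then received $(1-o(1))t$ draws beyond their caps $L^2/\Delta^2$. The number of such $t$ is at most the largest of them. Taking expectations gives
$$R_T\ge S_T+(1-o(1))\sum_{T^\eta\le t\le T}w_t .$$
Combining this with Lemma 5 and (7), we obtain, uniformly in $L^{-2}\le\lambda\le L^2$,
$$\frac{R_T-R_T^*}{\mathcal AL}\ge\log\lambda-\frac{\lambda x_T}L+\frac{1-o(1)}L\sum_{T^\eta\le t\le T}\frac{x_t}t-o(1).\tag{14}$$

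*The limit $\xi$ is finite.* Suppose not, and put $y(T)=\min_{\sqrt T\le t\le T}x_t$, which tends to infinity. Since $E<\infty$, taking $\lambda=L^{-2}$ in (14) gives $y(T)\le C\log\log T$.

Next apply (14) at a time $T'\in[T,T^2]$ where $x_{T'}=y(T^2)$, with $\lambda=(\log T')/x_{T'}$. The sum includes the range $[\sqrt T,T]$, so
$$C\ge-\log y(T^2)+y(T)/5 .$$
Hence $y(T^2)\ge2y(T)$ for large $T$. Then $y(T^{2^i})$ grows exponentially in $i$. This contradicts the bound $y(T^{2^i})=O(i)$.

*Conclusion.* Take a subsequence along which $x_T\to\xi$, and set $\lambda=L/z$ with $z>0$ fixed. Letting $\eta\to0$ in (14) gives
$$E\ge-\log z-\xi/z+\xi .$$
If $\xi=0$, letting $z\to0$ contradicts $E<\infty$. Otherwise $z=\xi$ gives $E\ge\xi-1-\log\xi$.

By (13), the constraint implies $\xi\le x$, so $E\ge\psi(x)$. If $E=0$, then $\xi=1$, and (13) gives the factor $2$. ∎

## C Supplementary Material for Section 4 (Application to Two-Phase Bandits)

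We apply Section A with $H=n+T$ in place of $T$, and with $W=H$. Then $nd=(1+O(T^{-\alpha}))e^{\ell-\Gamma}$. Let $\mathcal N$ be the set of near pairs with $nd\le\Gamma$. By (6),
$$\Psi:=\Big\langle\frac\Delta d\,(h(\ell)-nd);\mathcal N\Big\rangle=\mathcal A\int_1^{\Gamma+\log\Gamma}\big(h(\ell)-e^{\ell-\Gamma}\big)\,\mathrm d\ell+o(L).$$
Evaluating the integral gives the expression in Theorem 4.

**Lower bound.** We may assume that the regret is $O(L^2)$. Recommend the arm drawn most often in the second phase, so that Lemma 5 applies.

Let $N_b'$ be the number of second-phase draws of $b$. Then $N_b'\wedge k_\Delta\ge(N_b(H)\wedge k_\Delta)-n$. As in (8), second-phase draws beyond the caps cost at least $Hw_H-o(1)$. Lemma 5 therefore bounds the regret below by $\Psi-o(L)$.

If the free draws are divided equally, the same argument holds with $\lceil n/K\rceil$ in place of $n$. This replaces $\Gamma$ by $\Gamma+\log K+o(1)$, and adds $\mathcal A\Gamma\log K+o(L)$.

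**Upper bound.** Let $F_b\ge m$ be the number of free draws of $b$. A run of $H$ steps contains at least $T$ new draws. Hence $b$ receives at most $(N_b(H)-F_b)^+$ draws that count.

Decomposition (10) still holds. Only tied pairs have early rounds. For them $m\le1/\Delta^2$, so they cost $o(L)$ as before. The term $(\tau_b'-m)^+\mathbf 1_{\mathcal E_b}$ costs $o(1)$. By Lemma 3, faulty rounds cost at most $\mathcal A\log(H/m)+o(L)=\mathcal A\Gamma+o(L)$. The regret is thus at most
$$\big\langle\Delta(\tau_b-F_b)^+\big\rangle+\mathcal A\Gamma+o(L).$$

Edge pairs cost $O(1)$ by Lemma 4(a). Pairs with $n\Delta^2\ge L^2$, which include all far pairs, have $m\Delta^2\ge L^{3/2}/2$. They cost $o(1)$ by Lemma 2(c). Two groups of near pairs remain.

*Pairs with $nd\le\eta\Gamma$.* Here $nd\le\ell$, so $m\le n_-$ and Lemma 4(c) applies. This group has weight $\langle\Delta/d\rangle=\mathcal A\Gamma+o(L)$. The term $-1$ in Lemma 4(c) therefore cancels the cost of the faulty rounds. Ignoring the free draws loses only $\langle n\Delta\rangle=O(\eta\Gamma)$ relative to $\Psi$.

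*Pairs with $nd>\eta\Gamma$ and $n\Delta^2<L^2$.* These span $O(\log L)$ units of $\log d$, and have $\ell=\Gamma+O(\log L)$. By Lemma 4(a), it costs $o(L)$ to discard the instances where $\mu^*$ is within $L^{-1/4}$ of $\partial I$, or a third mean is within $1/L$ of $\mu^*$.

On the other instances, $m\Delta^2\ge c\eta L^{1/4}$. Outside a rare event, $b$ is then the empirical runner-up, so $F_b\ge n-Km$. Lemma 4(c) gives
$$d\,\mathbb E(\tau_b-F_b)^+\le\big((1+\eta)\ell-(n-Km)d\big)^++o(1).$$
The first term on the right vanishes for $nd\ge2\Gamma$. For $\eta\Gamma<nd<2\Gamma$, it exceeds $(h(\ell)-nd)\mathbf 1\{nd\le\Gamma\}$ by at most $2\eta\Gamma$. This range has length $\log(2/\eta)$ in $\log d$.

The total regret is therefore at most $\Psi+O(\sqrt\eta)L+o(L)$. Letting $\eta\to0$ proves Theorem 4. ∎
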